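\documentclass[preprint,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Loc}{\mathcal{L}}

\begin{document}

\title{Density of Imaginary Eigenvalues on a Lattice with Random Imaginary
Scalar Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a particle hopping on $\Z^d$ in a random imaginary potential, the density
of complex eigenvalues can contain a delta function on the imaginary axis. For
independent site potentials with a common bounded, continuous, positive density
of finite variance, we prove an exact formula for its weight, in every
dimension and at every strength of disorder. For almost every $y$, the weight
at $iy$ is non-zero if and only if an associated {\em Hermitian} Anderson model
satisfies the Simon--Wolff localisation criterion at zero energy. For Gaussian
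disorder, however weak, a finite fraction of the eigenvalues of a large cube
with free boundary is exactly imaginary.
\end{abstract}

\maketitle

Non-Hermitian operators often keep part of their spectrum on a line of
symmetry. Examples include real random matrices~\cite{EKS}, optical lattices
with gain and loss~\cite{Ge}, and the Anderson model in an imaginary vector
potential~\cite{HN}. In the last case it is localisation that holds eigenvalues
on the line, as has been proved in one dimension~\cite{GK,GS}. The explanation
rests on a gauge transformation to the Hermitian problem, which is not
available for an imaginary {\em scalar} potential. In their study of that
model, Izyumov and Simons~\cite{IS} remarked in passing that the sublattice
symmetry of their simulations makes a finite fraction of the states collect on
the imaginary axis. Here we ask what this fraction is, and what it measures.

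We consider the Hamiltonian
\begin{equation}
H=A+iV
\end{equation}
on $\ell^2(\Z^d)$, $d\ge1$, where $A$ is the adjacency matrix and the $V_a$ are
independent with a common density $p$. Throughout, {\em $p$ is bounded,
continuous and strictly positive, with finite variance}, and $p_\infty=\sup p$.
This includes the Gaussian of variance $\gamma$ used in Ref.~\cite{IS}. The
density of states (DoS) $\rho$ is the limit of the normalised eigenvalue
distribution of a large cube, either with free boundary or periodic with even
side.

Symmetry alone does not put a finite weight on a line: a real Gaussian matrix
of size $N$ has only of order $\sqrt N$ real eigenvalues~\cite{EKS}. For the
present model, Silvestrov~\cite{Sil} found by perturbation theory in the
hopping that most eigenvalues are imaginary at strong disorder. Closest to our
question is the work of Xiao {\em et al.}~\cite{Xiao}. They observed
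numerically, in models with symmetries of the same type, that the number of
eigenvalues on the line grows as $\sqrt N$ in the metallic phase and as $N$ in
the localised phase. They proposed this as a test of localisation. For the
present model we know of no proof of such a dichotomy, and of no earlier
expression for the weight at general disorder.

Both can be obtained in terms of a Hermitian operator. Let
$S_a=(-1)^{a_1+\dots+a_d}$. A change of phase by $i$ on the odd sublattice
turns $H$ into $iK$, where
\begin{equation}
K=SA+V,\qquad h_y\equiv S(K-y)=A+S(V-y).
\end{equation}
For real $y$, the operator $h_y$ is an Anderson Hamiltonian with a staggered
potential, and $iy$ is an eigenvalue of $H$ when $h_y$ has a zero mode.
Consider the problem
\begin{equation}
\psi\in\ell^2,\qquad \psi(0)=1,\qquad (h_y\psi)(a)=0\quad(a\ne0).
\label{psi}
\end{equation}
We shall see that, for each $y$, a solution exists with probability zero or
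one, and that it is almost surely unique, hence real. Let $\Loc$ be the set of
$y$ for which it exists. Equivalently, $y\in\Loc$ if almost surely
\begin{equation}
\sup_{\eta>0}\ \sum_a\left|(h_y-i\eta)^{-1}_{a0}\right|^2<\infty ,
\label{SW}
\end{equation}
which is the localisation criterion of Simon and Wolff~\cite{SW} at zero
energy. For $y\in\Loc$ put
\begin{equation}
v=y-(A\psi)(0),\qquad
m=\frac{\langle\psi,S\psi\rangle}{\langle\psi,\psi\rangle}.
\end{equation}
Neither depends on $V_0$, and $h_y\psi=(V_0-v)\delta_0$. Thus $v$ is the value
of $V_0$ that makes $\psi$ a zero mode, while $m$ is its sublattice
polarisation.

{\em Theorem. For every $d\ge1$, every $p$ as above and every Borel set
$B\subset\R$,
\begin{equation}
\rho(iB)=\int_B n(y)\,dy,\qquad
n(y)=\begin{cases}\E\left[\,p(v)\,|m|\,\right],& y\in\Loc,\\
0,& y\notin\Loc,\end{cases}
\label{main}
\end{equation}
and $n(y)>0$ for every $y\in\Loc$. Moreover, if $\varphi_j$ are the normalised
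$\ell^2$ eigenfunctions of the infinite system with imaginary eigenvalues
$iy_j$, then}
\begin{equation}
\int_B n(y)\,dy=\E\sum_{j:\,y_j\in B}|\varphi_j(0)|^2 .
\label{count}
\end{equation}

The line is therefore made up entirely of bound states, and its density is an
order parameter for localisation in $h_y$. The main difficulty is to show that
it vanishes whenever (\ref{SW}) fails, with no further information about the
states. A weight on the line would produce two families of solutions with
opposite polarisation (opposite Krein signature). We show that two such
families cannot persist when the potential is resampled at finitely many sites.
The use of finite-rank resampling comes from Simon and Wolff~\cite{SW} and
Jak\v si\'c and Last~\cite{JL}. Their theorems rely on averaging over the
energy of a self-adjoint operator. Here the energy is fixed, and the parameter
$y$ multiplies the indefinite operator $S$.

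We first collect some standard tools. Let $G^F(z)$ be the resolvent of $h_y$
with the sites of $F$ deleted, extended by zero, and let $G=G^\emptyset$. With
$\psi_a^z=\delta_a-G^{\{a\}}(z)A\delta_a$, the Schur complement formula reads
\begin{equation}
G=G^{\{a\}}+G_{aa}\,\psi_a^z(\psi_a^z)^T,\qquad
(G_{aa})^{-1}=S_a(V_a-y)-z+(A\psi^z_a)(a).
\label{schur}
\end{equation}
Writing $\E_a$ for the average over $V_a$, we have the spectral averaging and
fractional moment bounds~\cite{SW,AM}
\begin{equation}
\E_a\,f(h_y)_{aa}\le p_\infty\int f\quad(f\ge0),\qquad
\E|G_{ab}|^{1/2}\le C .
\label{wegner}
\end{equation}
They also hold with any fixed set of sites deleted. In particular, at fixed $y$
these operators almost surely have no kernel. The second bound holds for the
resolvent of $H$ on a finite set as well. Indeed, for $a=b$ it follows by
integrating over $V_a$, and for $a\ne b$ it follows from
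$G_{ab}^2=G_{aa}(G_{bb}-G^{\{a\}}_{bb})$ and the Schwarz inequality.

Let $\M$ be the von Neumann algebra of uniformly bounded random operators that
are covariant under translations preserving the sublattices. Its trace is
$\tau(O)=\frac12\E[O_{00}+O_{ee}]$, where $e$ is a unit vector, and
$\|O\|_k^k=\tau|O|^k$ defines the spaces $L^k$. The unbounded operators
affiliated with $\M$ form an algebra, in which each element has an inverse on
its support. An element of $L^2$ is a covariant random matrix with
$\E\|O\delta_a\|^2\le2\|O\|_2^2$, and likewise for its rows. Translating both
the sites and the potential by $e$, and conjugating by $S$, defines a
trace-preserving automorphism $\theta$ with
\begin{equation}
\theta^2=1,\qquad \theta K=K,\qquad \theta S=-S,\qquad \theta h_y=-h_y .
\label{theta}
\end{equation}
We use the following facts from Sec.~2 of Ref.~\cite{HS}. The affiliated
operators with $\tau\log^+|O|<\infty$ form an algebra, on which the determinant
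$\Delta(O)=\exp\tau\log|O|$ is multiplicative. For each such $O$, the function
$\log\Delta(O-w)$ equals $\int\log|w-w'|\,d\mu_O(w')$ for a unique probability
measure $\mu_O$, the Brown measure. If $P$ is a projection with $OP=POP$, then
\begin{equation}
\mu_O\ge\tau(P)\,\mu_{POP},
\label{corner}
\end{equation}
the last measure being computed in $P\M P$ with its normalised trace.

The DoS exists, and is $\mu\equiv\mu_K$ rotated by $i$. We include the check
for completeness. By Girko's Hermitisation (Lemma~4.3 of Ref.~\cite{BC}),
convergence in probability follows if, for each $w$, the singular value
distribution of $K-w$ on the cube converges to that of $|K-w|$ in $\tau$, with
the logarithm uniformly integrable. The convergence follows from the method of
moments after truncation of $V$, and large singular values are controlled by
the variance. For small ones, cut the cube into boxes of side at most $\ell$.
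This is a perturbation of relative rank $O(1/\ell)$. By (\ref{wegner}), a box
has a singular value below $\epsilon$ with probability
$O(\ell^{2d}\epsilon^{1/2})$. The mean fraction of singular values below
$\epsilon$ is thus $O(\ell^{-1}+\ell^{2d}\epsilon^{1/2})$. Optimising over
$\ell$ gives a positive power of $\epsilon$, uniformly in the volume, as
required.

Next we justify the definition of $\Loc$. (For almost every energy, the
corresponding zero-one law is due to Aizenman and Warzel~\cite{AW}.) Fix $y$
and a finite set $F\ni0$. Let $\mathcal W$ be the space of $\phi\in\ell^2$ with
$h_y\phi=0$ outside $F$. It does not depend on $V_F$. Since $h_y$ with $F$
deleted has no kernel, its members are determined by their values on $F$. Hence
(\ref{psi}) is a finite linear system with coefficients affine in $V_F$. The
rank of a polynomial matrix is constant almost everywhere, so the system is
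solvable for almost all $V_F$ or for almost none. The existence of $\psi$ is
therefore independent of every $V_F$, and has probability zero or one. The
choice $F=\{0\}$ gives uniqueness, and shows that an $\ell^2$ solution of
$h_y\phi=\delta_0$ has $\phi(0)\ne0$. As $V_0\ne v$ almost surely, $\psi$
exists exactly when $\delta_0$ is in the range of $h_y$, which is (\ref{SW}).

By (\ref{theta}), any site $a$ may replace the origin. We denote the resulting
objects by $\psi_a,v_a,m_a$; the pair $(v_a,S_am_a)$ has the law of $(v,m)$.
Now let $y\in\Loc$, and let $F$ consist of the origin and its neighbours. The
space $\mathcal W$ contains the independent vectors $h_y^{-1}\delta_a$,
$a\in F$, so its members take arbitrary values on $F$. Consequently $\psi$ is a
rational $\mathcal W$-valued function of $V_{F\setminus\{0\}}$. When these
variables all tend to infinity it tends to $\delta_0$, which lies in
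$\mathcal W$. Thus $\langle\psi,S\psi\rangle$ is a non-zero rational function,
$m\ne0$ almost surely, and $n(y)>0$.

To count the bound states, fix the potential away from the origin and let $y$
vary. If $\psi,\psi'$ are real solutions of (\ref{psi}) at $y,y'$, the symmetry
of $h_y$ gives
\begin{equation}
v-v'=(y-y')\langle\psi',S\psi\rangle .
\end{equation}
So $v$ is a function of $y$, even on the null set $\mathcal Z$ where $\psi$ is
not unique. It is Lipschitz on each set where there is a solution with
$\|\psi\|\le k$, and hence maps null sets to null sets. By Lusin's theorem its
domain is, up to a null set, a countable disjoint union of compact sets on
which $y\mapsto\psi\in\ell^2$ is continuous. On these, $dv/dy=m\|\psi\|^2$
almost everywhere. Now $K$ has an eigenfunction at $y$ that does not vanish at
the origin exactly when $v(y)=V_0$. The change of variables formula for
Lipschitz maps gives
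\begin{equation}
\E_0\sum_{y\in B:\ v(y)=V_0}\|\psi\|^{-2}=\int_B p(v)\,|m|\,dy ,
\end{equation}
where the integral is over the domain of $v$. It also shows that $v$ maps
$\mathcal Z\cup\{m=0\}$ to a null set. Applying this at every site, we find
that almost surely $K$ has countably many real eigenvalues $y_j$. Each has a
single eigenfunction $\varphi_j$, with
$m_j\equiv\langle\varphi_j,S\varphi_j\rangle\ne0$. Averaging over the rest of
the potential proves (\ref{count}). Since $SK$ is symmetric, the $\varphi_j$
are mutually $S$-orthogonal.

These states are all counted by the DoS. To see this, let $B$ be bounded.
Assign each $\varphi_j$ with $y_j\in B$ to the lexicographically first maximum
of $|\varphi_j|$, and take $\varphi_j$ positive there. By translation
invariance and (\ref{count}), the mean number assigned to a site is
$\int_Bn$. Retain those with $|m_j|\ge1/k$ whose site carries at most $k$
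states, and label them by site and by order of eigenvalue. Among $k\times k$
matrices over $\M$, let $q$ project on the labels used, and let $Y$ be diagonal
with entries $y_j$. Let $J\in L^2$ have the columns $|m_j|^{-1/2}\varphi_j$,
all placed in the first copy of $\ell^2$. Then $KJ=JY$ and $|J^*SJ|=q$.

Write $J=U|J|$. The projection $P=UU^*\in\M$ is invariant under $K$, and
$\tau(P)$ is the mean number of states retained per site. In the algebra
compressed by $q$ we have $1=\Delta(J^*SJ)\le\Delta(|J|)^2<\infty$. We may
therefore cancel $\Delta(|J|)$ after taking determinants in
$(U^*KU-w)|J|=|J|(Y-w)$. It follows that $\mu_{PKP}$ is the spectral
distribution of $Y$, which is carried by $B$. Using (\ref{corner}) and letting
$k\to\infty$, we obtain
\begin{equation}
\mu(B)\ge\int_Bn(y)\,dy .
\label{lower}
\end{equation}

The opposite inequality will be read from the cusp of $u(w)=\log\Delta(K-w)$ at
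the real axis. Since $K^*=SKS$, we have $u(\bar w)=u(w)$. For smooth $f\ge0$ of
compact support, the potential $\hat f(w)=\int f(y)\log|y-w|\,dy$ is Lipschitz
and smooth off the axis, with normal derivative $\pi f$ on either side. By
dominated convergence, as $s\downarrow0$,
\begin{equation}
\int f(y)\frac{u(y+is)-u(y)}{s}\,dy
=\int\frac{\hat f(w+is)+\hat f(w-is)-2\hat f(w)}{2s}\,d\mu
\ \longrightarrow\ \pi\int_\R f\,d\mu .
\label{cusp}
\end{equation}

To estimate the cusp, write $h=h_y$. For bounded self-adjoint $O$, the two
operators $|h\pm isO|^2$ have equal determinants, and their mean is
$h^2+s^2O^2$. The determinant of the mean of two positive operators is at least
the geometric mean of their determinants; by multiplicativity it suffices to
check this when one of them is the identity. Hence
$\Delta(h-isO)^2\le\Delta(h^2+s^2O^2)$. Suppose that $-W\le S\le W$, with $W$
bounded and invertible. Apply the inequality first to $W^{-1/2}hW^{-1/2}$ and
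the contraction $W^{-1/2}SW^{-1/2}$, and then to $h$ and $W$. This gives
\begin{equation}
e^{2u(y+is)}=\Delta(h-isS)^2\le\Delta(h-isW)^2\le\Delta(h^2+s^2W^2).
\end{equation}
With $W=1$, Eq.~(\ref{wegner}) and
$\frac12\int\log(1+b^2/E^2)\,dE=\pi|b|$ yield the uniform bound
\begin{equation}
u(y+is)-u(y)\le\pi p_\infty s .
\label{uniform}
\end{equation}
For a sharper one, fix an integer $M$ and $\epsilon>0$, and put
$P=1(|h|\le Ms)$, $X=Ph/s$ and $T=PSP$. The Schwarz inequality shows that
$W=|T|+\epsilon P+(1+\epsilon^{-1})(1-P)$ is admissible. Estimating the block
$1-P$ by (\ref{wegner}), we find
\begin{equation}
\frac{u(y+is)-u(y)}{s}\le
\frac1{2s}\,\tau\Big(P\big[\log\big(X^2+(|T|+\epsilon)^2\big)
-\log X^2\big]\Big)+\frac{p_\infty(1+\epsilon^{-1})^2}{M}.
\label{window}
\end{equation}

Consider first $y\in\Loc$, and let $\hat m\in\M$ be multiplication by $m_a$. We
claim that, for every $f\in L^2(\R)$,
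\begin{equation}
\|PSf(h/s)-Pf(h/s)\hat m\|_2^2
=\tfrac12\sum_{a=0,e}\E\|P(S-m_a)f(h/s)\delta_a\|^2=o(s).
\label{commute}
\end{equation}
By (\ref{wegner}), $\E_a\|f(h/s)\delta_a\|^2\le p_\infty s\int|f|^2$. It is
therefore enough to treat the total set $f(E)=(E-\zeta)^{-1}$, $\zeta\notin\R$.
Then $f(h/s)\delta_a$ is a multiple of $\psi_a^{s\zeta}$. This vector has norm
at least one, and tends to $\psi_a$ in $\ell^2$ by the spectral theorem. With
$\chi=(S-m_a)\psi_a$, Eq.~(\ref{schur}) gives
\begin{equation}
\|P\chi\|\le(M+1)\|sG(is)\chi\|
\le(M+1)\left[\|sG^{\{a\}}(is)\chi\|+|(\psi_a^{is})^T\chi|\right].
\end{equation}
The first term tends to zero because there is no kernel, and the second because
$\psi_a^T\chi=0$. Thus
$\|P(S-m_a)f(h/s)\delta_a\|\le\epsilon_s\|f(h/s)\delta_a\|$, where
$\epsilon_s\le2$ tends to zero almost surely and does not depend on $V_a$.
Averaging first over $V_a$ proves (\ref{commute}).

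In particular $\|TX^k-X^k\hat m\|_2^2=o(s)$, where $X^0=P$. Since
$\tau(P)=O(s)$, induction shows that any product of $k$ factors $X$ and $l$
factors $T$ has trace $\tau(X^k\hat m^l)+o(s)$. The latter trace can be
computed. By (\ref{schur}) and the continuity of $p$, we have
$\E_a\,{\rm Im}\,G_{aa}(s\zeta)\to\pi p(v_a)$ for ${\rm Im}\,\zeta>0$. So the
$V_a$-averaged spectral density of $h/s$ at $a$, divided by $s$, converges
weakly to the constant $p(v_a)$, while remaining below $p_\infty$. Hence
\begin{equation}
s^{-1}\tau(X^k\hat m^l)\longrightarrow
\tfrac12\sum_{a=0,e}\E[p(v_a)m_a^l]\int_{-M}^ME^k\,dE .
\end{equation}
The first logarithm in (\ref{window}) is a uniform limit of polynomials in $X$
and $T$, and the second is an integrable function of $X$. The trace term in
(\ref{window}) therefore tends to
\begin{equation}
\frac12\,\E\Big[p(v)\int_{-M}^M
\log\Big(1+\frac{(|m|+\epsilon)^2}{E^2}\Big)dE\Big]
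\le\pi n(y)+\pi p_\infty\epsilon .
\end{equation}

Outside $\Loc$ we use the following statement, which is the heart of the proof.
{\em For every compact $D\subset\R\setminus\Loc$, with
$P_y=1(|h_y|\le\eta)$,}
\begin{equation}
\lim_{\eta\downarrow0}\ \frac1\eta\int_D\|P_ySP_y\|_2^2\,dy=0 .
\label{key}
\end{equation}
Granting this, choose a sequence $s\downarrow0$ along which $\|T\|_2^2=o(s)$
for all $M$ and almost all $y\notin\Loc$. Dropping $T$ changes the trace in
(\ref{window}) by at most $\epsilon^{-2}\tau(T^2+2\epsilon|T|)=o(s)$, and what
remains contributes at most $\pi p_\infty\epsilon$. Now let $M\to\infty$ and
then $\epsilon\to0$. For almost every $y$, inside or outside $\Loc$, the left
side of (\ref{window}) has upper limit at most $\pi n(y)$ along the sequence.
By (\ref{uniform}), Fatou's lemma and (\ref{cusp}), we get
$\int_\R f\,d\mu\le\int fn\,dy$. Together with (\ref{lower}), this is
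(\ref{main}).

It remains to prove (\ref{key}). Suppose that it fails. Our first step is to
construct a self-adjoint $Y\in\M$ and non-zero $J_\pm\in L^2$ such that
\begin{equation}
KJ_\pm=J_\pm Y,\qquad J_\pm=J_\pm1_D(Y),\qquad J_-^*SJ_+=0,\qquad
J_-=\theta J_+ .
\label{families}
\end{equation}
For $f\in C(D)$ define
\begin{equation}
\Pi_\eta(f)=\frac1\eta\int_Df(y)\,\frac{P_y+P_ySP_y}{2}\,dy,\qquad
R_\eta=\Pi_\eta(1).
\end{equation}
The operator under the integral lies between $0$ and $P_y$, so that
$\tau(R_\eta)\le C$ and $\|K\Pi_\eta(f)-\Pi_\eta(yf)\|_1=O(\eta)$. By
(\ref{theta}), $\tau(SP_y)=0$. The failure of (\ref{key}) thus means that
$\tau(SR_\eta)\ge c_0>0$ along a sequence $\eta\downarrow0$. From
$(y'-y)S=h_y-h_{y'}$ we have $\|P_ySP_{y'}\|\le2\eta/|y-y'|$, and hence
\begin{equation}
\|R_\eta^{1/2}SR_\eta^{1/2}\|_2^2\le\frac1{\eta^2}\int_D\!\int_D
2p_\infty\eta\,\min\Big(1,\frac{4\eta^2}{(y-y')^2}\Big)dy\,dy'\le C .
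\label{gram}
\end{equation}

We now discard the part of $R_\eta$ that escapes to infinity, by the splitting
device of Kadec and Pe\l czy\'nski~\cite{KP}. Pass to a subsequence along which
the measures $B\mapsto\tau(R_\eta1_B(R_\eta))$ converge vaguely. Put
$q=1(R_\eta\le M_\eta)$, with $M_\eta\to\infty$ so slowly that $\tau(R_\eta q)$
tends to the mass of the limit. Then $R_\eta q$ is uniformly integrable and
$\tau(1-q)\to0$. No polarisation is lost, since (\ref{gram}) gives
$|\tau(SR_\eta(1-q))|\le C\tau(1-q)^{1/2}$. For real $f$ write
$\Pi_\eta(f)=R_\eta^{1/2}ZR_\eta^{1/2}$, with $Z=Z^*$ and $\|Z\|\le\sup|f|$.
Uniform integrability gives
\begin{equation}
\|(1-q)\Pi_\eta(f)q\|_1^2\le\tau(R_\eta)\,\tau\big(Z(1-q)Z\,R_\eta q\big)\to0 .
\label{cross}
\end{equation}
The operators $q\Pi_\eta(f)q$ lie between multiples of $\pm R_\eta q$. Along an
ultrafilter they therefore have a weak limit $\Pi(f)$ in $L^1$. The map $\Pi$
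is linear and positive, and $\tau(S\Pi(1))\ge c_0$. By (\ref{cross}), $\Pi(f)$
is also the limit of $\Pi_\eta(f)q$. Multiplying on the left by $(1+|V|)^{-1}$
to make $K$ bounded, we deduce that $K\Pi(f)=\Pi(yf)$. Equation (\ref{cross})
also shows that $\tau(O\Pi(f))\le\limsup\tau(O\Pi_\eta(f))$ for positive
$O\in\M$ and $f\ge0$.

Set $\tilde\Pi=\Pi+\theta\Pi$ and $J=\tilde\Pi(1)^{1/2}$. On the support of $J$
define the bounded self-adjoint operator $Y=J^{-1}\tilde\Pi(y)J^{-1}$, and
extend it by zero. From $K\tilde\Pi(f)=\tilde\Pi(yf)$ we get $KJ=JY$, and then
$\tilde\Pi(f)=Jf(Y)J$ for polynomials $f$. By positivity, the spectrum of $Y$
on the support of $J$ lies in $D$, and the last formula extends to $C(D)$. The
operator $\Gamma=JSJ$ commutes with $Y$, because $\Gamma Y=Jh_0J$ is
self-adjoint. It is not zero: writing $\Pi(1)=JZJ$ with $0\le Z\le1$, we have
$\tau(Z\Gamma)\ge c_0$. Finally, $\theta$ fixes $J$ and $Y$ and reverses
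$\Gamma$. With $q_\pm=1(\pm\Gamma>0)$, the operators $J_\pm=Jq_\pm$ therefore
satisfy (\ref{families}).

The two families can be told apart locally. Call $N\in\M$ {\em local} if it has
finite range and each matrix element depends on finitely many $V_a$. Changing
the potential at finitely many sites then changes only finitely many elements
of $N$. By Kaplansky's density theorem, every element of $\M$ is a bounded
limit of local operators, strongly together with the adjoints. Consequently,
each of the two quantities
\begin{equation}
\|(1-N)J_+\|_2+\|N^*SJ_-\|_2,\qquad\quad \|NJ_+\|_2+\|(1-N)J_-\|_2
\label{local}
\end{equation}
can separately be made arbitrarily small with $N$ local. For the first,
approximate the range projection of $J_+$. For the second, note that
$O=Jq_-J^{-1}$ annihilates $J_+$ and fixes $J_-$, and approximate the bounded
operator $1(|O^*|\le k)\,O$ with $k$ large.

For each realisation of the potential, introduce the measures on $D$
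\begin{equation}
\nu^\pm_{ab}(B)=\big(J_\pm1_B(Y)\big)_{ab},\qquad
\sigma^\pm_{ab}(B)=\big(J_\pm1_B(Y)J_\pm^*\big)_{ab}
=\sum_c\nu^\pm_{ac}(B)\,\overline{(J_\pm)_{bc}} .
\label{measures}
\end{equation}
The sum converges in total variation, since the rows of $J_\pm$ are in
$\ell^2$. As matrices, the measures obey $(K-y)\nu^\pm(dy)=0$ and
$(K-y)\sigma^\pm(dy)=0$, and $\sigma^\pm$ is positive. They also inherit
spectral averaging. Indeed $J_\pm f(Y)J_\pm^*\le\tilde\Pi(f)$ for $f\ge0$, and
we may take $O$ above to be diagonal. For bounded $g\ge0$ not depending on
$V_a$, Eq.~(\ref{wegner}) then gives
\begin{equation}
\E\Big[g\int f\,d\sigma^\pm_{aa}\Big]\le4p_\infty\,\E[g]\int_Df\,dy .
\label{average}
\end{equation}
We shall reach a contradiction by showing that these measures have neither an
absolutely continuous nor a singular part.

We begin with the absolutely continuous part, denoting Lebesgue densities by a
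dot. For almost every $y$, the set $\mathcal C=\{a:\dot\sigma^+_{aa}(y)>0\}$
{\em is either almost surely empty or almost surely all of $\Z^d$}. Otherwise,
by ergodicity, the set $\partial\mathcal C$ of sites outside $\mathcal C$ but
adjacent to it has positive density. Let $\Lambda$ be a large cube, and let
$\Lambda^+$ consist of $\Lambda$ and its neighbours. A generic finite
combination of the columns of ${\rm Re}\,\dot\sigma^+(y)$ is a real solution of
$h_y\phi=0$ whose support in $\Lambda^+$ is exactly
$\mathcal C\cap\Lambda^+$. At each $a\in\partial\mathcal C\cap\Lambda$ it
obeys the constraint $(A\phi)(a)=0$, which does not involve the potential. At
least a fraction $1/(4d^2)$ of these constraints involve disjoint sets of
sites. So the restriction of $\phi$ to $\Lambda^+$ lies in a linear space,
determined by $\mathcal C\cap\Lambda^+$, of dimension at most
\begin{equation}
|\mathcal C\cap\Lambda|+|\Lambda^+\setminus\Lambda|
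-\frac{|\partial\mathcal C\cap\Lambda|}{4d^2}<|\mathcal C\cap\Lambda| .
\end{equation}
But $\phi$ determines $V_a=y-S_a(A\phi)(a)/\phi(a)$ throughout
$\mathcal C\cap\Lambda$. These variables thus lie in a smooth image of a space
of smaller dimension, which has probability zero. As there are only countably
many choices of $\Lambda$ and $\mathcal C\cap\Lambda^+$, the assertion follows.
By $\theta$, the same alternative is realised for $\sigma^-$ as for $\sigma^+$.

Now replace $V_0$ by an independent copy $V_0'$, and mark quantities in the new
potential by a prime. For sites $b,c$ and $I=[y-\eta,y+\eta]$, put
\begin{equation}
\phi=J_+1_I(Y)\delta_b,\quad \chi=(K-y)\phi,\qquad
\phi'=J'_-1_I(Y')\delta_c,\quad \chi'=(K'-y)\phi' .
\end{equation}
Since $h_y$ and $h'_y$ are symmetric and differ only at the origin,
\begin{equation}
\langle\chi',S\phi\rangle-\langle\phi',S\chi\rangle
=(V_0'-V_0)\,\overline{\phi'(0)}\,\phi(0).
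\label{flux}
\end{equation}
For any $O\in\M$, the spectral theorem for $Y$ gives
\begin{equation}
\E\int\|O\phi\|^2dy\le4\eta\|OJ_+\|_2^2,\qquad
\E\int\|O\chi\|^2dy\le4\eta^3\|OJ_+\|_2^2,
\end{equation}
and similarly with primes and $J_-$. Choose a local $N$ that makes the first
quantity in (\ref{local}) less than $\epsilon$, and write
\begin{equation}
\langle\phi',S\chi\rangle=\langle S\phi',(1-N)\chi\rangle
+\langle S\phi',(N-N')\chi\rangle+\langle N'^*S\phi',\chi\rangle .
\end{equation}
The outer terms have norm at most $C\epsilon\eta^2$ in $L^1(\E\,dy)$. The
middle term involves finitely many sites. At these, $\phi'=O(\eta)$ and
$\chi=O(\eta^2)$ for almost every $y$, so that it is $O(\eta^3)$. The term
$\langle\chi',S\phi\rangle$ is treated in the same way. Divide (\ref{flux}) by
$\eta^2$, apply Fatou's lemma, and let $\epsilon\to0$. We obtain
$\dot\nu^+_{0b}\,(\dot\nu^-_{0c})'=0$ almost everywhere, for all $b$ and $c$.
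By (\ref{measures}), $\dot\sigma^+_{00}\,(\dot\sigma^-_{00})'=0$. This rules
out $\mathcal C=\Z^d$ for almost every $y$. Hence {\em the measures
$\sigma^\pm_{aa}$ are almost surely singular}.

To exclude the singular part, choose a site $c_+$ with
$\E\sigma^+_{c_+c_+}(D)>0$ and a site $c_-$ on the other sublattice. Define
finite measures on pairs $(V,y)$ by
\begin{equation}
Q^\pm(dV\,dy)=\mathbb P(dV)\,\sigma^\pm_{c_\pm c_\pm}(dy).
\end{equation}
By (\ref{average}), the marginal of $Q^\pm$ in all variables but $V_{c_\pm}$
has a density $\alpha_\pm$ with respect to $\mathbb P\,dy$. Any almost sure
property of these variables therefore holds $Q^\pm$-almost everywhere. Since
$J_-=\theta J_+$, the function $\alpha_-$ is a translate of $\alpha_+$. By
mixing, we may take $c_-$ so distant that $\alpha_+\alpha_->0$ on a set of
positive measure. Let $F$ be a ball of the lattice $\ell^1$ metric that
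contains $c_+$ and $c_-$. In the next three paragraphs we treat either sign,
and write $c,J,\nu,\sigma,Q$ without it.

Let $I$ be the dyadic interval of length $\eta=2^{-j}$ that contains $y$. By
the differentiation theorem, the limits
\begin{equation}
\Phi^b(a)=\lim_{\eta\to0}\frac{\nu_{ab}(I)}{\sigma_{cc}(I)},\qquad
\Omega_{ab}=\lim_{\eta\to0}\frac{\sigma_{ab}(I)}{\sigma_{cc}(I)}
\end{equation}
exist $Q$-almost everywhere, and are the densities with respect to
$\sigma_{cc}$. By (\ref{measures}), each column of $\Omega$ is a pointwise
limit of linear combinations of the $\Phi^b$. The column $\Psi(a)=\Omega_{ac}$
satisfies $h_y\Psi=0$ and $\Psi(c)=1$. For $y\notin\Loc$ there is almost surely
no $\psi_c$, and this property does not involve $V_c$. Hence
$\Psi\notin\ell^2$, $Q$-almost everywhere.

We next show that $\Psi$ obeys a boundary condition at infinity which is
insensitive to $V_F$. Put $\phi=J1_I(Y)\delta_b$ and
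$\beta_I=\|\phi\|+\eta^{-1}\|(K-\inf I)\phi\|$, so that
$\|(h_y-i\eta)\phi\|\le2\eta\beta_I$. Summing over the intervals of length
$\eta$,
\begin{equation}
\int\frac{\beta_I^2}{\sigma_{cc}(I)}\,dQ\le\E\sum_I\beta_I^2\le8\|J\|_2^2 .
\end{equation}
Singularity means that $\eta/\sigma_{cc}(I)\to0$. It follows that
$\eta^{1/2}\beta_I/\sigma_{cc}(I)\to0$ in $Q$-measure. Fix a deterministic
sequence of $\eta$ along which this holds almost everywhere, for every $b$ and
both signs. For a finite set $F'\ni c$ and $a\notin F'$,
\begin{equation}
\big|\phi(a)+\big(G^{F'}A1_{F'}\phi\big)(a)\big|
=\big|\big(G^{F'}(h_y-i\eta)\phi\big)(a)\big|
\le2\big(\eta\,{\rm Im}\,G^{F'}_{aa}\big)^{1/2}\beta_I ,
\end{equation}
where $G^{F'}=G^{F'}(i\eta)$. Apply (\ref{wegner}) and Fatou's lemma to a
weighted sum of all the $|G^{F'}_{ab}|^{1/2}$. This shows that, for almost
every $y$ and potential outside $F'$, the sequence $G^{F'}$ has an entrywise
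limit point $\mathcal G$. Now divide the last estimate by $\sigma_{cc}(I)$. For
{\em any} such limit point, each $\Phi^b$ is seen to satisfy
\begin{equation}
\Phi(a)=-(\mathcal GA1_{F'}\Phi)(a)\qquad(a\notin F').
\label{poisson}
\end{equation}
So does each column of $\Omega$. The choice $F'=\{c\}$ shows that these columns
are proportional, that is $\Omega=\Psi\Psi^*$. This is the counterpart of the
simplicity of singular spectrum in the self-adjoint case~\cite{JL}.

Let $|\cdot|_r$ be the $\ell^2$ norm on $\Lambda_r=[-r,r]^d$. For local $N$ and
$r\ge2|c|_\infty$, we claim that
\begin{equation}
\int\frac{|N\Psi|_r^2}{|\Psi|_r^2}\,dQ\le2\cdot4^d\,\|NJ\|_2^2 .
\label{cover}
\end{equation}
The proof is a covering argument of the kind used for ratio ergodic
theorems~\cite{Hoch}. Let $\lambda$ be a random measure dominating all the
$\sigma_{aa}$, and put $\omega=d\sigma/d\lambda$. Since $\Omega=\Psi\Psi^*$,
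the left side of (\ref{cover}) is
\begin{equation}
\sum_{a\in\Lambda_r}\E\!\int\! d\lambda\,
\frac{(N\omega N^*)_{aa}\,\omega_{cc}}{\sum_{b\in\Lambda_r}\omega_{bb}}
=\sum_{a=0,e}\E\!\int\! d\lambda\,(N\omega N^*)_{aa}
\sum_{t}\frac{\omega_{c+t,c+t}}{\sum_{b\in\Lambda_r+t}\omega_{bb}} ,
\end{equation}
with $0/0=0$. Here each term, being independent of the choice of $\lambda$, has
been translated so that $a$ becomes $0$ or $e$. The vector $t$ runs over the
even points of the cube $a-\Lambda_r$. Divide this cube into $4^d$ pieces of
sup-norm diameter at most $r/2$. If $t$ and $t'$ lie in the same piece, then
$c+t'\in\Lambda_r+t$. Each piece thus contributes at most one to the sum over
$t$, which proves (\ref{cover}).

We now condition on $\xi=(V_{F^c},y)$, writing $Q^\pm=\int Q^\pm_\xi\,d\xi$
with $d\xi=\mathbb P\,dy$. On a set of $\xi$ of positive measure both
$Q_\xi^+$ and $Q_\xi^-$ are non-zero, and under $Q_\xi^\pm$ the variables
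$V_{F\setminus\{c_\pm\}}$ have a density. Take a typical such $\xi$ and one
limit point $\mathcal G$ for $F'=F$. By (\ref{poisson}), the functions
$\Psi^+$ and $\Psi^-$ lie in one and the same space $\mathcal V$ of dimension
$|F|$, for $Q^\pm_\xi$-almost all $V_F$. Moreover, {\em the law of $\Psi^\pm$
gives no weight to any proper subspace of $\mathcal V$}.

To prove this, put $t_a=S_a(V_a-y)$. On $F$ the equation $h_y\Psi=0$ becomes
$({\rm diag}\,t+L)\Psi_F=0$, where $L=1_F(A-A\mathcal GA)1_F$. The symmetric
matrix $L$ agrees with $A$ in the rows of the interior sites of the ball, so
its graph is connected. Let $g(t)=({\rm diag}\,t+L)^{-1}$. For almost all
$t_{F\setminus\{c\}}$ we have $\Psi_F=g\delta_c/g_{cc}$, a rational function
that does not involve $t_c$. If a linear form $\ell$ annihilates $\Psi_F$ with
positive probability, then $\ell(g\delta_c)$ vanishes identically in $t$.
Suppose that $\ell(g\delta_a)\equiv0$ and $L_{ba}\ne0$, with $b\ne a$.
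Differentiation in $t_b$ gives $\ell(g\delta_b)\,g_{ba}\equiv0$, while
expansion at large $t$ shows that $g_{ba}\not\equiv0$. Hence
$\ell(g\delta_b)\equiv0$. By connectedness this holds for all $b\in F$, and so
$\ell=0$.

It follows that $|F|$ independent samples from the normalised measure
$Q_\xi^+$ almost surely give a basis $\Psi_j^+$ of $\mathcal V$. Likewise,
$|F|$ samples from $Q^-_\xi$ give a basis $\Psi_j^-$. Choose local $N_l$ that
make the second quantity in (\ref{local}) less than $4^{-l}$. By
(\ref{cover}), the sums
\begin{equation}
\sum_l4^l\,\frac{|N_l\Psi^+|_r^2}{|\Psi^+|_r^2},\qquad
\sum_l4^l\,\frac{|(1-N_l)\Psi^-|_r^2}{|\Psi^-|_r^2}
\end{equation}
have integrals with respect to $Q^+$ and $Q^-$ that are bounded uniformly in
$r$. Apply Fatou's lemma first to $\xi$ and then to the samples. We can thereby
fix $\xi$, the two bases, a constant $C$ and a sequence $r\to\infty$ such that,
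for all $j$ and $l$,
\begin{equation}
|N_l\Psi_j^+|_r\le C2^{-l}|\Psi_j^+|_r,\qquad
|(1-N_l)\Psi_j^-|_r\le C2^{-l}|\Psi_j^-|_r .
\label{two}
\end{equation}
Here $N_l$ is evaluated in the potential of the sample concerned. These
potentials agree outside $F$, so we may use a single one at the cost of errors
bounded in $r$. Put $w_r=\sum_j|\Psi_j^-|_r$, which tends to infinity because
$\Psi_j^-\notin\ell^2$. Each basis consists of fixed linear combinations of the
other. The first bound in (\ref{two}) therefore gives
$|N_l\Psi_j^-|_r\le C'2^{-l}w_r+O_l(1)$. Adding the second and summing over
$j$, we find
\begin{equation}
w_r\le C''2^{-l}w_r+O_l(1),
\end{equation}
with $C''$ independent of $l$ and $r$. For large $l$ this contradicts
$w_r\to\infty$. This proves (\ref{key}), and with it the Theorem.

The DoS does not distinguish eigenvalues on the axis from those that approach
it as the volume grows. We therefore turn to the number
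$\mathcal N_\Lambda(B)$ of eigenvalues lying {\em exactly} on $iB$, for a
closed set $B\subset\R$ and a cube $\Lambda$ with free boundary.

{\em Corollary. In probability,
$\mathcal N_\Lambda(B)/|\Lambda|\le\int_Bn\,dy+o(1)$. Suppose that, for almost
every $y\in B$, the moments $\E|(h_y|_\Lambda)^{-1}_{ab}|^{1/2}$ decay
exponentially in $|a-b|$, uniformly over finite sets $\Lambda$. Then almost all
of $B$ lies in $\Loc$, and $\mathcal N_\Lambda(B)/|\Lambda|\to\int_Bn\,dy$ in
probability. For the centred Gaussian of variance $\gamma$, this decay holds
whenever $\sqrt\gamma+|y|\ge C_0d^2$, with $C_0$ an absolute constant.}

The upper bound follows from weak convergence and (\ref{main}). For the lower
bound, let $\psi^\Lambda$ solve (\ref{psi}) in $\Lambda$. Under the decay
hypothesis its tails are uniformly small in probability. By the resolvent
identity, each of its values is Cauchy in probability as the boundary recedes
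from the origin. So $\psi^\Lambda$ converges in $\ell^2$, in probability, to a
solution of (\ref{psi}), and $y\in\Loc$. The derivation of (\ref{count})
applies at every site of $\Lambda$. Summing over the sites and using Fatou's
lemma gives $\liminf\E\,\mathcal N_\Lambda(B)/|\Lambda|\ge\int_Bn\,dy$. With
the upper bound, this implies convergence in probability.

The last assertion is the decoupling argument of Aizenman and
Molchanov~\cite{AM}. For the Gaussian,
$\E|V_b-\beta|^{-1/2}\le C(\sqrt\gamma+|\beta|)^{-1/2}$. Restricting the
average to $\sqrt\gamma\le|V_b|\le2\sqrt\gamma$ with $yV_b\le0$, we obtain, for
all real $\beta$,
\begin{equation}
\E\,\frac{|V_b-y|^{1/2}}{|V_b-\beta|^{1/2}}\ge
\kappa\,\E\,\frac1{|V_b-\beta|^{1/2}},\qquad
\kappa=c_1(\sqrt\gamma+|y|)^{1/2},
\end{equation}
with $c_1>0$ absolute. As a function of $V_b$, the element $G_{ba}$ of
$(h_y|_\Lambda)^{-1}$ is a multiple of $1/(V_b-\beta)$ for some $\beta$. The
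equation at $b\ne a$ then bounds $\kappa\,\E|G_{ba}|^{1/2}$ by the sum of
$\E|G_{ca}|^{1/2}$ over the neighbours $c$ of $b$. Iteration gives exponential
decay when $\kappa>2d$. In particular, taking $B=\{|y|\ge C_0d^2\}$ shows that
a finite fraction of the eigenvalues is exactly imaginary for every $d$ and
every $\gamma>0$. This confirms the remark of Ref.~\cite{IS}.

In conclusion, under the stated assumptions on $p$, the delta function on the
imaginary axis has the weight (\ref{main}). Up to a null set of heights $y$, it
is present exactly where the Hermitian operator $h_y$ satisfies the
Simon--Wolff criterion at zero energy. Two matters are left open. First,
convergence of the exact count $\mathcal N_\Lambda$ on $\Loc$ has been proved
only under exponential decay. Secondly, we have not determined $\Loc$ at weak
disorder. One expects $\Loc=\R$ for $d\le2$, and an interval of delocalisation
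around $y=0$ for $d\ge3$. The recently announced results on the Anderson
model~\cite{OAI} concern an unstaggered uniform potential, and do not decide
this for $h_y$. If the expectation is correct, the Theorem shows that in three
dimensions the line has a gap, whose ends are mobility edges of a Hermitian
problem.

\end{document}
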